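# Weight-Free Learning in Monotone Games and Power Control via Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long it takes to learn an equilibrium of a weighted monotone game. This is Rosen's class of diagonally concave games, on which the game-design approach to power management rests. The weights are unknown to the players and can be arbitrarily unbalanced. We show that, as a result, online gradient descent with noisy feedback needs time exponential in the number of players $N$ in the worst case, however its step sizes are scheduled. We then give an uncoupled learning rule whose guarantee does not depend on the weights. With high probability, every action profile it plays after $\widetilde O(N/\varepsilon+N^3\sigma^2/\varepsilon^5)$ rounds is an $\varepsilon$-Nash equilibrium, where $\sigma^2$ bounds the noise variance. In strongly monotone games, $\widetilde O(N+N^3\sigma^2/\varepsilon^2)$ rounds suffice.

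With exact gradients, the rule is optimal up to logarithms among all deterministic algorithms, including centralized ones. Monotonicity cannot be relaxed to weighted variational stability: there, noise forces every algorithm to take exponential time. As applications, we obtain finite-time guarantees for power control with ergodic rate targets and for water-filling with noisy measurements.

*Key words:* power management; learning in games; weighted monotone games; oracle complexity.

## 1. Introduction

A transmitter in a wireless network must choose its power from noisy local measurements, while all the other transmitters do the same. Zhou, Mertikopoulos, Moustakas, Bambos and Glynn (2021) proposed a general way to handle this problem: design a game whose equilibrium is the desired operating point, and let every device run online gradient descent (OGD). They proved almost sure convergence whenever the game satisfies the condition of Rosen (1965). This condition asks that the players' gradients form a strictly monotone operator after multiplication by suitable positive weights $\lambda_1,\dots,\lambda_N$.

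The weights give this class its reach. They accommodate strong but asymmetric interactions, such as a transmitter that drowns out a neighbor and hardly hears it in return. However, they depend on the whole network, so no player knows them, and they can span exponentially many orders of magnitude. This is harmless in an asymptotic statement. In finite time it is decisive, because a weighted error bound says almost nothing about the players of small weight.

We therefore ask whether *every* player can reach approximate equilibrium, from noisy local feedback, in a time that is polynomial in the number of players and independent of the weights. We show that OGD cannot achieve this and that a different simple rule can.

### 1.1. Our Contributions and Related Work

1. **Weight-Free Learning.** Our main result (Theorem 2) is that Rosen's entire class of smooth games is learnable in polynomial time by one uncoupled rule. The guarantee concerns the actual sequence of play. The rule needs no information about the geometry in which the game is monotone. It works for every absolute norm across players, including the weighted maximum norms that arise in power control.

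   Finite-time rates in weighted strongly monotone games are given by Bravo et al. (2018), by Ba et al. (2025), and in the journal version of Zhou et al. (2021). They control the distance to equilibrium, and Remark 2 shows that any such bound for all players must have constants exponential in $N$. Sharp last-iterate rates (Cai and Zheng 2023) and recent results for heavy-tailed noise (Chandak et al. 2026) concern unweighted monotonicity. The fixed-point method of Bravo and Contreras (2024) works in any norm, but its bound pays for the comparison between that norm and the Euclidean one. Closest in aim is the work of E.-Nagy and Végh (2026), who handle an unknown diagonal scaling in linear complementarity problems by a centralized ellipsoid method with exact access to the matrix. To our knowledge, no polynomial bound uniform over the weights was known under noisy feedback.

2. **Friction as a Design Tool.** Each player keeps an anchor, which moves only when the player's action pulls it farther than a slowly growing threshold. We show that the anchors' steps then contract as they would without noise. The anchors come to a complete stop in decreasing order of weight, although nobody knows that order (Lemma 3).

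   The anchor update is the play operator of hysteresis theory (Krasnosel'skii and Pokrovskii 1989). Dead zones are classical in adaptive control (Peterson and Narendra 1982), and dry friction is known to stop optimization methods in finite time (Adly and Attouch 2020, Adly 2026). We also use proximal decomposition of games (Scutari et al. 2014) and constant-weight anchoring (Halpern 1967, Diakonikolas 2025). What is new is that a growing threshold removes the dependence on an unknown norm.

3. **Limits of Learning.** OGD needs exponential time (Theorem 1). With exact gradients, the deterministic complexity of the class is $\widetilde\Theta(N/\varepsilon)$ (Theorems 2 and 3). Weighted variational stability suffices for asymptotic convergence (Mertikopoulos and Zhou 2019), but under noise it admits no polynomial bound for any algorithm (Theorem 4).

4. **Power Control.** Zhou et al. (2021) reach the optimal power vector of the *mean* channel, which need not deliver the desired average rates. We meet the ergodic rate targets themselves, up to any tolerance, using no more power than any feasible power vector (Theorem 5). We also give a polynomial bound for noisy water-filling under the standard spectral radius condition (Theorem 6). Asymptotic results in these two directions are due to Holliday et al. (2003) and Hong and Garcia (2011).

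## 2. Model, Background, Motivation

### 2.1. Setup

Player $i\in\{1,\dots,N\}$ has a compact convex action set $\mathcal X_i\subset\mathbf R^{d_i}$ of diameter at most $D$. Its payoff $u_i$ is concave and differentiable in its own action. Put $\mathcal X=\prod_i\mathcal X_i$ and $v_i=\nabla_{x_i}u_i$. Let $\Pi_i$ be the Euclidean projection onto $\mathcal X_i$, and let $\Pi=(\Pi_i)_i$. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_\infty=\max_i\|x_i\|$, and assume
$$\|v(x)-v(x')\|_\infty\le L\|x-x'\|_\infty .$$

Let $\mathcal N_i(x_i)$ be the normal cone of $\mathcal X_i$ at $x_i$. We use two unweighted measures of disequilibrium:
$$\mathrm{Gap}(x)=\max_i\max_{x_i'\in\mathcal X_i}\big[u_i(x_i',x_{-i})-u_i(x)\big],\qquad \mathrm{Res}(x)=\max_i\operatorname{dist}\big(v_i(x),\mathcal N_i(x_i)\big).$$
A profile is an $\varepsilon$-Nash equilibrium if $\mathrm{Gap}(x)\le\varepsilon$. By concavity, $\mathrm{Gap}(x)\le D\,\mathrm{Res}(x)$.

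**Assumption 1.** When $x$ is played, player $i$ observes only $v_i(x)+\xi_i$. Conditionally on the past, $\mathbf E\,\xi_i=0$ and $\mathbf E\|\xi_i\|^2\le\sigma^2$.

### 2.2. Weighted Monotone Games

**Definition 1.** Let $\lambda\in\mathbf R^N_{++}$ and $\mu\in[0,L]$. A game is *$\lambda$-monotone with modulus $\mu$* if, for all $x,x'\in\mathcal X$,
$$\sum_i\lambda_i\langle v_i(x)-v_i(x'),x_i-x_i'\rangle\le-\mu\sum_i\lambda_i\|x_i-x_i'\|^2. \tag{1}$$

The case $\mu=0$ contains Rosen's class. The next lemma shows how hierarchical interactions produce unbalanced weights.

**Lemma 1.** *Partition the players into groups $a=1,2,\dots$. Fix $x,x'$, and let $s_a$ be the Euclidean distance between their restrictions to group $a$. Suppose that $\mu,C>0$ and that, for every $a$,*
$$\sum_{i\in a}\langle v_i(x)-v_i(x'),x_i-x_i'\rangle\le-2\mu s_a^2+Cs_a\sum_{b<a}s_b .$$
*Then (1) holds for this pair, with weight $\omega^{2a}$ on group $a$, where $\omega=\mu/(\mu+C)$.*

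*Proof.* Put $\tilde s_a=\omega^as_a$. By Cauchy–Schwarz, the weighted cross terms sum to
$$C\sum_{j\ge1}\omega^j\sum_{a>j}\tilde s_a\tilde s_{a-j}\le\frac{C\omega}{1-\omega}\sum_a\tilde s_a^2=\mu\sum_a\tilde s_a^2 .\qquad\blacksquare$$

**Remark 1.** Unknown weights arise already in the normalized power control game of Zhou et al. (2021). Its Jacobian is $W-I$, where $W\ge0$ has spectral radius below one. Lemma 3 of their manuscript uses equal weights for this game, but these do not suffice in general: take $W_{21}=3$ and all other entries zero. Suitable weights do exist, because nonsingular M-matrices are diagonally stable (Berman and Plemmons 1994). They depend on the entire matrix $W$.

### 2.3. Motivation of the Paper

Consider the *chain game*
$$\mathcal X_i=[-1,1],\qquad u_i(x)=-\tfrac12(x_i-2x_{i-1})^2,\qquad x_0:=0. \tag{2}$$
It has $L=3$ and $D=2$. By Lemma 1, it is $\lambda$-monotone with modulus $1/2$ and $\lambda_i=25^{-i}$.

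Let $\tilde v^s$ be the feedback in round $s$. Lazy OGD plays $x^t=\Pi(x^0+\sum_{s<t}\alpha_s\tilde v^s)$, and eager OGD plays $x^{t+1}=\Pi(x^t+\alpha_t\tilde v^t)$.

**Theorem 1.** *Run either form of OGD on the chain game with $N\ge193$ and any sequence of step sizes $\alpha_s\in(0,1]$. For every $t\le\sigma2^{(N-1)/48}$, there are an initial point and a noise process satisfying Assumption 1 such that $\mathrm{Gap}(x^t)\ge1/32$ with probability one.*

The proof is in Appendix A. A tiny error of the first player grows as it travels down the chain, as in the convective amplification of noise studied by Deissler (1985).

**Remark 2.** No algorithm can locate the *exact* equilibrium quickly. Replace $x_0$ in (2) by $\pm2^{-N}$. The equilibrium then has $x_N=\pm1$. Under standard Gaussian noise, the Kullback–Leibler divergence between the two feedback laws is $8\cdot4^{-N}$ per round. Telling the two games apart therefore takes $\Omega(4^N)$ rounds. A weight-free method must find an approximate equilibrium without approaching the exact one.

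## 3. Learning via Friction

The algorithm takes a tolerance $\varepsilon\in(0,LD]$ and a confidence parameter $\beta\in(0,1)$. Set
$$\tau=\frac1{2L},\qquad \eta=\frac{\tau\varepsilon}{4D},\qquad \gamma_k=\frac{\varepsilon}{100\,k\ln^2(k+1)},\qquad \delta_k=3\tau\gamma_k,\qquad \theta_k=3\sum_{j<k}\delta_j .$$
An integral comparison gives $\sum_{k\ge1}\gamma_k\le\varepsilon/25$. Set also
$$J_k=\Big\lceil\log_2\frac{D}{\tau\gamma_k}\Big\rceil,\qquad M_k=\Big\lceil2\log_2\frac{2k^2J_k}{\beta}\Big\rceil,\qquad n_k=1+\Big\lceil\frac{72\sigma^2}{\gamma_k^2}\Big\rceil .$$

Gradients are estimated by a median of means (Nemirovski and Yudin 1983, Hsu and Sabato 2016). The player splits $M_kn_k$ observations into $M_k$ consecutive groups and averages each group. It then selects the group mean that is the center of the smallest ball containing more than half of the group means.

**Algorithm 1** (Gradient Play with Friction, for player $i$)

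1. Choose any $c_i\in\mathcal X_i$. Set the anchor $x_i^1=c_i$ and the action $y_i=c_i$.
2. For stages $k=1,2,\dots$:
   - (a) Set $z_i^k=(1-\eta)x_i^k+\eta c_i$.
   - (b) Repeat $J_k$ times: play $y_i$ for $M_kn_k$ rounds, form the estimate $\hat v_i$, and set $y_i\leftarrow\Pi_i(z_i^k+\tau\hat v_i)$.
   - (c) Call the resulting action $y_i^k$. Let $x_i^{k+1}$ be the point nearest to $x_i^k$ in the closed ball of radius $\theta_k$ around $y_i^k$.

Step (b) approximately solves a designed game in which player $i$ pays $\|y_i-z_i^k\|^2/(2\tau)$ for straying from $z_i^k$. Step (c) is the friction. The new anchor lies on the segment from $x_i^k$ to $y_i^k$, hence in $\mathcal X_i$, and
$$\|y_i^k-x_i^{k+1}\|\le\theta_k,\qquad \|x_i^{k+1}-x_i^k\|=\big(\|y_i^k-x_i^k\|-\theta_k\big)_+ . \tag{3}$$
The players share a clock and the parameters $L,D,\sigma,\varepsilon,\beta$. They exchange no messages and do not use $N$, $\lambda$ or $\mu$.

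## 4. Weight-Free Learning in Continuous Games

### 4.1. Φ-Monotone Games

The analysis covers more than Definition 1. Let $\Phi$ be an *absolute norm* on $\mathbf R^N$, meaning that $\Phi(s)\le\Phi(s')$ whenever $|s_i|\le|s_i'|$ for all $i$. Put $\|x\|_\Phi=\Phi(\|x_1\|,\dots,\|x_N\|)$. With $e_i$ the coordinate vectors,
$$\max_i\Phi(e_i)\|x_i\|\le\|x\|_\Phi\le\sum_i\Phi(e_i)\|x_i\|. \tag{4}$$

For $x\ne x'$, define
$$s_i=\|x_i-x_i'\|,\qquad m_i=-\frac{\langle v_i(x)-v_i(x'),x_i-x_i'\rangle}{s_i},$$
with $m_i=0$ when $s_i=0$.

**Definition 2.** A game is *$\Phi$-monotone with modulus $\mu\in[0,L]$* if, for every $x\ne x'$, there is $g\in\mathbf R^N_+$ such that
$$\langle g,\cdot\rangle\le\Phi(\cdot),\qquad\langle g,s\rangle=\Phi(s),\qquad\langle g,m\rangle\ge\mu\,\Phi(s).$$
The *level* of player $i$ is $\lfloor\log_2\Phi(e_i)\rfloor$. The *depth* $h\le N$ is the number of distinct levels.

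Two cases will be used.

- A $\lambda$-monotone game is $\Phi$-monotone with the same modulus. Take $\Phi(s)=(\sum_i\lambda_is_i^2)^{1/2}$ and $g_i=\lambda_is_i/\Phi(s)$.
- For $\Phi(s)=\max_i|s_i|/\pi_i$, it suffices that $m_i\ge\mu s_i$ at some index $i$ attaining the maximum. Take $g=e_i/\pi_i$.

**Lemma 2.** *For each $z\in\mathcal X$, the map $y\mapsto\Pi(z+\tau v(y))$ is a $\frac12$-contraction for $\|\cdot\|_\infty$. Let $R(z)$ be its fixed point. If the game is $\Phi$-monotone with modulus $\mu$, then*
$$\|R(z)-R(z')\|_\Phi\le\frac{\|z-z'\|_\Phi}{1+\tau\mu}.$$

*Proof.* The first claim follows from $\tau L=1/2$. For the second, let $y=R(z)$ and $y'=R(z')$ be distinct. Projections are firmly nonexpansive, so
$$\|y_i-y_i'\|^2\le\big\langle z_i-z_i'+\tau(v_i(y)-v_i(y')),\,y_i-y_i'\big\rangle .$$
With $s,m$ defined for the pair $y,y'$, this gives $s_i+\tau m_i\le\|z_i-z_i'\|$. The same inequality holds trivially when $s_i=0$. Multiply by $g_i$ and sum over $i$. ∎

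### 4.2. The Freezing Lemma

The following deterministic statement is the core of the paper.

**Lemma 3.** *Let $T:\mathcal X\to\mathcal X$ be a $q$-contraction for $\|\cdot\|_\Phi$, where $q<1$ and $\Phi$ has depth $h$. Let $\delta_k>0$ be nonincreasing, and let $\theta_{k+1}=\theta_k+3\delta_k$. Suppose that $x^k,y^k\in\mathcal X$ satisfy (3) and that*
$$\|y^k-T(x^k)\|_\infty\le\delta_k\qquad\text{for all }k\ge k_0 .$$
*If positive integers $K,\Delta$ satisfy $2NDq^\Delta\le\delta_K$ and $K\ge k_0+h\Delta$, then $x^k=x^K$ for all $k\ge K$.*

*Proof.* Write $w^k=x^{k+1}-x^k$. For $k\ge k_0$, the first part of (3) gives
$$\|y_i^{k+1}-x_i^{k+1}\|\le\|y_i^{k+1}-y_i^k\|+\theta_k\le\|T_i(x^{k+1})-T_i(x^k)\|+2\delta_k+\theta_k .$$
The second part of (3) then yields
$$\|w_i^{k+1}\|\le\big(\|T_i(x^{k+1})-T_i(x^k)\|-\delta_k\big)_+ . \tag{5}$$
The growth of the threshold has absorbed the errors, separately for each player. Since $\Phi$ is absolute, (5) implies
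$$\|w^{k+1}\|_\Phi\le\|T(x^{k+1})-T(x^k)\|_\Phi\le q\|w^k\|_\Phi . \tag{6}$$

Let the levels be $\ell_1>\dots>\ell_h$, and put $k_r=k_0+r\Delta$. We claim that $w_i^{k_r}=0$ for every player $i$ in the top $r$ levels. For $r=0$ there is nothing to prove.

Suppose the claim holds for some $r<h$. Only players of level at most $\ell_{r+1}$ move at stage $k_r$, so (4) gives
$$\|w^{k_r}\|_\Phi\le ND\,2^{\ell_{r+1}+1}.$$
Let $k=k_{r+1}-1$, and let $i$ belong to the top $r+1$ levels. By (4) and (6),
$$\|T_i(x^{k+1})-T_i(x^k)\|\le2^{-\ell_{r+1}}q^\Delta\|w^{k_r}\|_\Phi\le2NDq^\Delta\le\delta_K\le\delta_k .$$
By (5), $w_i^{k_{r+1}}=0$, which completes the induction.

Thus $w^{k_h}=0$. By (6), all later steps vanish too, and $k_h\le K$. ∎

### 4.3. Convergence Analysis

Define the condition number
$$\kappa=\frac{L}{\mu+\varepsilon/D}.$$
The notation $\widetilde O$ hides absolute constants and powers of $\log(2NLD/\varepsilon)$ and $\log(2/\beta)$. It hides nothing that depends on $\Phi$, $\lambda$ or the dimensions $d_i$.

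**Theorem 2.** *Let the game be $\Phi$-monotone with modulus $\mu\ge0$ and depth $h$. Suppose that Assumption 1 holds and that all players run Algorithm 1.*

1. *With probability at least $1-N\beta$, every profile $y$ played after round*
$$t^*=\widetilde O\Big(h\kappa+(h\kappa)^3\frac{\sigma^2}{\varepsilon^2}\Big)$$
*satisfies $\mathrm{Res}(y)\le\varepsilon$, and hence $\mathrm{Gap}(y)\le D\varepsilon$.*
2. *With probability one, the sequence of play converges to a profile $y^*$ with $\mathrm{Res}(y^*)\le\varepsilon$.*

*In particular, both statements hold with $h\le N$ in every $\lambda$-monotone game, whatever the weights.*

*Proof.* We proceed in five steps.

*Step 1: The estimates.* The played profile is constant while an estimate is formed. Conditionally on the past, a group mean in stage $k$ has mean square error at most $\sigma^2/n_k$. Its error therefore exceeds $\gamma_k/3$ with conditional probability at most $1/8$. By successive conditioning and a union bound, this happens for at least half of the groups with probability at most
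$$2^{M_k}8^{-M_k/2}\le\frac{\beta}{2k^2J_k}.$$

Otherwise, more than half of the group means are within $\gamma_k/3$ of $v_i(y)$. The selected ball then has radius at most $2\gamma_k/3$ and contains one of them. Hence
$$\|\hat v_i-v_i(y)\|\le\gamma_k. \tag{7}$$
The failure probabilities, summed over all players and all estimates, total less than $N\beta$. In Steps 2–4 we assume that (7) always holds.

*Step 2: The inner loop.* Define $T(x)=R((1-\eta)x+\eta c)$. By Lemma 2, $T$ is a contraction for $\|\cdot\|_\Phi$ with factor $q=(1-\eta)/(1+\tau\mu)$. Since $\tau\mu\le1/2$,
$$\ln(1/q)\ge\eta+\tau\mu/2\ge1/(8\kappa).$$
By Lemma 2 and (7), each update $y\mapsto y^+$ in stage $k$ satisfies
$$\|y^+-T(x^k)\|_\infty\le\tfrac12\|y-T(x^k)\|_\infty+\tau\gamma_k . \tag{8}$$
Consequently $\|y^k-T(x^k)\|_\infty\le2^{-J_k}D+2\tau\gamma_k\le\delta_k$.

*Step 3: The anchors stop.* Let $K$ be the least positive integer with
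$$K\ge1+h\big\lceil8\kappa\ln(2ND/\delta_K)\big\rceil .$$
We have $2ND/\delta_K=O\big(N(LD/\varepsilon)K\ln^2(K+1)\big)$ and $1/2\le\kappa\le LD/\varepsilon$. Hence $K=O(h\kappa\log(2NLD/\varepsilon))$. Lemma 3 with $k_0=1$ shows that $x^k=x^K$ for all $k\ge K$.

*Step 4: All later play is in approximate equilibrium.* Put $z=z^K$ and $y^*=R(z)=T(x^K)$. By (8), $y^K$ and all later values of $y$ lie within $\delta_K$ of $y^*$. Since $x^{K+1}=x^K$, (3) gives $\|y^K-x^K\|_\infty\le\theta_K$. Therefore
$$\|y^*-z\|_\infty\le\delta_K+\theta_K+\eta D. \tag{9}$$

Consider any update $y^+=\Pi(z+\tau\hat v)$ made after stage $K$. We have $\hat v_i+(z_i-y_i^+)/\tau\in\mathcal N_i(y_i^+)$, so
$$\begin{aligned}\mathrm{Res}(y^+)&\le\|v(y^+)-\hat v\|_\infty+\|y^+-z\|_\infty/\tau\\&\le2L\delta_K+\gamma_K+(2\delta_K+\theta_K+\eta D)/\tau\\&=10\gamma_K+9\sum_{k<K}\gamma_k+\varepsilon/4\ \le\ \varepsilon .\end{aligned}$$
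Every profile played after stage $K+1$ is such a $y^+$. The first $K+1$ stages last at most
$$(K+1)J_{K+1}M_{K+1}n_{K+1}=\widetilde O(K+K^3\sigma^2/\varepsilon^2)$$
rounds. This proves the first statement.

*Step 5: Almost sure convergence.* By the Borel–Cantelli lemma, almost surely (7) holds from some stage $k_0$ on. Since $\ln(1/\delta_K)=O(\log K)$, the hypotheses of Lemma 3 hold for a sufficiently large $K$. The anchors are therefore eventually constant. As $\gamma_k\to0$, (8) shows that play converges to $y^*=R(z^K)$. Finally, (9) gives $\mathrm{Res}(y^*)\le\|y^*-z^K\|_\infty/\tau\le\varepsilon$. ∎

## 5. Limits of Weight-Free Learning

The bounds in this section apply to centralized algorithms, which may query any profile and see every player's feedback. They hold even when the weights are disclosed.

### 5.1. Lower Bounds for Monotone Games

**Theorem 3.** *Let $N\ge2$ and $0<\varepsilon\le1/6$. Consider the $N$-player $\lambda$-monotone games with $L=5$, $D=2$ and modulus $\varepsilon/2$, with arbitrary weights and action dimensions.*

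1. *A deterministic algorithm that always finds an $\varepsilon$-Nash equilibrium from exact gradients needs at least $\lfloor N/2\rfloor\lfloor1/(6\varepsilon)\rfloor$ queries in the worst case.*
2. *A randomized algorithm that finds one with probability at least $1/2$ under Assumption 1 needs at least $(N/4-1)\big(1+\sigma^2/(64\varepsilon^2)\big)$ queries in the worst case.*

The proof is in Appendix B. For $\sigma=0$, the first part matches Theorem 2 up to logarithms. Ignorance of the weights and lack of communication thus cost only logarithmic factors when gradients are exact.

### 5.2. Variational Stability Does Not Suffice

**Definition 3.** A game is *$\lambda$-stable with modulus $\mu$* if there is $x^*\in\mathcal X$ such that
$$\sum_i\lambda_i\langle v_i(x),x_i-x_i^*\rangle\le-\mu\sum_i\lambda_i\|x_i-x_i^*\|^2\qquad\text{for all }x\in\mathcal X.$$

Inequalities of this kind are the only consequence of monotonicity that the usual Lyapunov analysis of OGD uses. The next result shows that they cannot yield Theorem 2.

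**Theorem 4.** *There are absolute constants $L_1,\varepsilon_1,c_1>0$ such that, for all large $N$ divisible by four, there is a family of games with the following properties. Actions are scalar, $D=2$, $L=L_1$, and each game is $\lambda$-stable with modulus $1/2$ and $\lambda_i=49^{-i}$.*

1. *With exact gradients, OGD with unit steps reaches the equilibrium within $N$ rounds.*
2. *With independent standard Gaussian noise, every randomized algorithm making at most $2^{c_1N}$ queries fails, on some game in the family, to find an $\varepsilon_1$-Nash equilibrium with probability at least $1/2$.*

The proof is in Appendix C.

## 6. Theoretical Guarantees for Power Control

### 6.1. Ergodic Rate Targets

In each slot, the gains $G_{ij}\ge0$ and noise powers $\nu_i>0$ are drawn independently of the past from a fixed joint distribution. Link $i$ uses power $p_i\in[p_i^{\min},p_i^{\max}]\subset(0,\infty)$. Its signal-to-interference-plus-noise ratio and ergodic rate are
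$$r_i(p)=\frac{G_{ii}p_i}{\nu_i+\sum_{j\ne i}G_{ij}p_j},\qquad \mathcal R_i(p)=\mathbf E\ln(1+r_i(p)).$$
The link observes $\ln(1+r_i(p))$, whose variance we assume is at most $\sigma^2$. A power vector within the limits is *feasible* for targets $\mathcal R_i^*$ if $\mathcal R_i(p)\ge\mathcal R_i^*$ for all $i$.

We design a game with actions $x_i=\ln p_i$, so that $D=\max_i\ln(p_i^{\max}/p_i^{\min})$. Let $u_i$ be an antiderivative in $x_i$ of
$$v_i(x)=\mathcal R_i^*-2\varepsilon-\mathcal R_i(e^x).$$

**Theorem 5.** *Suppose the targets are feasible and the links run Algorithm 1 on this game with $L=2$. With probability at least $1-N\beta$, every power vector $p$ used after $\widetilde O(D/\varepsilon+D^3\sigma^2/\varepsilon^5)$ slots satisfies*

1. *$\mathcal R_i(p)\ge\mathcal R_i^*-3\varepsilon$ for every link $i$;*
2. *$p\le\bar p$ componentwise, for every feasible power vector $\bar p$.*

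The bound is polylogarithmic in $N$ and requires no feasibility margin.

*Proof.* The payoff $u_i$ is concave because $\mathcal R_i$ is nondecreasing in $p_i$. Changing all log-powers by at most $a$ changes $r_i$ by a factor between $e^{-2a}$ and $e^{2a}$. Hence $L=2$ is valid.

We use a comparison in the spirit of Yates (1995):
$$x_i-x_i'=\max_j(x_j-x_j')\ge0\quad\Longrightarrow\quad\mathcal R_i(e^x)\ge\mathcal R_i(e^{x'}). \tag{10}$$
Indeed, the signal grows by the factor $e^{x_i-x_i'}\ge1$, while interference and noise grow by at most that factor.

Apply (10) at an index maximizing $|x_i-x_i'|$, exchanging $x$ and $x'$ if necessary. This shows that the game is $\Phi$-monotone for the maximum norm, with $\mu=0$ and $h=1$. Theorem 2 therefore gives $\mathrm{Res}(x)\le\varepsilon$ after the stated time. This means that $v_i(x)\ge-\varepsilon$ unless $p_i=p_i^{\min}$, and $v_i(x)\le\varepsilon$ unless $p_i=p_i^{\max}$.

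Let $\bar p$ be feasible, and suppose that $\max_jp_j/\bar p_j>1$ is attained at $i$. Then $p_i>p_i^{\min}$, while (10) gives $v_i(x)\le-2\varepsilon$. This contradiction proves $p\le\bar p$.

If $p_i<p_i^{\max}$, then $v_i(x)\le\varepsilon$, which is the first claim. If $p_i=p_i^{\max}$, then $p_i=\bar p_i$ and $p\le\bar p$, so (10) gives $\mathcal R_i(p)\ge\mathcal R_i^*$. ∎

### 6.2. Multi-Carrier Water-Filling

Now link $i$ divides a fixed budget among carriers $l$, so $\mathcal X_i$ is a simplex. Its rate is $\sum_l\ln(1+p_{il}/I_{il}(p))$, where
$$I_{il}(p)=\nu_{il}+\sum_{j\ne i}W_{ijl}\,p_{jl},\qquad \nu_{il}>0,\quad W_{ijl}\ge0,$$
is the normalized interference plus noise. The link observes $I_i(p)$ with errors as in Assumption 1.

The rate-maximizing response is the water-filling allocation $\mathrm{WF}_i(p)=\Pi_i(-I_i(p))$. Put $S_{ij}=\max_lW_{ijl}$ for $j\ne i$ and $S_{ii}=0$, and let $\rho$ be the spectral radius of $S$. The standard condition for convergence without noise is $\rho<1$ (Scutari et al. 2008).

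We design the payoffs $u_i(p)=-\frac12\|p_i+I_i(p)\|^2$, for which $L=1+\max_i\sum_jS_{ij}$ is valid.

**Theorem 6.** *Suppose $\rho<1$, and put $H=NL/(1-\rho)$. With probability at least $1-N\beta$, every allocation played by Algorithm 1 after $\widetilde O(H+H^3\sigma^2/\varepsilon^2)$ rounds satisfies $\|p_i-\mathrm{WF}_i(p)\|\le\varepsilon$ for all $i$.*

*Proof.* Let $\rho'=(1+\rho)/2$ and $\pi=\sum_{j\ge0}(S/\rho')^j\mathbf 1$. Then $\pi>0$ and $S\pi\le\rho'\pi$. At an index maximizing $s_i/\pi_i$,
$$m_i\ge s_i-\sum_jS_{ij}s_j\ge(1-\rho')s_i .$$
Theorem 2 thus applies with $\mu=(1-\rho)/2$ and $h\le N$.

If $\mathrm{Res}(p)\le\varepsilon$, then $-p_i-I_i(p)+\zeta_i\in\mathcal N_i(p_i)$ for some $\zeta_i$ with $\|\zeta_i\|\le\varepsilon$. Equivalently, $p_i=\Pi_i(-I_i(p)+\zeta_i)$. The claim follows because $\Pi_i$ is nonexpansive. ∎

**Remark 3.** The chain game occurs in this model. Take two carriers with equal noise, budgets equal to $2$, gains $W_{i,i-1,l}=2$, and no other interference, so that $\rho=0$. Writing $p_i=(1+(-1)^ix_i,\,1-(-1)^ix_i)$ gives $u_i=\mathrm{const}-(x_i-2x_{i-1})^2$.

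## 7. Conclusion

Weighted monotonicity alone guarantees that approximate equilibria can be learned in polynomial time from noisy local feedback. Achieving this requires a rule other than OGD, and it uses more of monotonicity than variational stability retains.

Two questions remain open. First, our bounds match for exact gradients but not under noise, where the dependence on $N$ lies between linear and cubic. For merely monotone games, the dependence on $1/\varepsilon$ lies between the second and fifth powers. Second, Algorithm 1 is a synchronous protocol, and we prove no regret guarantee against arbitrary opponents. It would be useful to obtain weight-free learning together with such a guarantee, or without a common clock.

## Appendix. Proofs of the Lower Bounds

We write $[s]_0^a$ for the projection of a real number $s$ onto $[0,a]$.

### A. Proof of Theorem 1

Put $n=N-1$. Without noise or projection, OGD is the recursion
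$$x_i^{l+1}=(1-\alpha_l)x_i^l+2\alpha_lx_{i-1}^l .$$
For $s\le r$, let $B_{s,r}$ be a sum of independent Bernoulli variables with means $\alpha_s,\dots,\alpha_{r-1}$. Define
$$\Psi_j^{s,r}=2^j\,\mathbf P(B_{s,r}=j),\qquad\psi^{s,r}=\max_{j\ge0}\Psi_j^{s,r},\qquad A_s=\sum_{l=s}^{t-1}\alpha_l .$$
If $x^s=ae_1$, then $x^r_{j+1}=a\Psi_j^{s,r}$.

*A disturbance in transit.* We have $1=\sum_j2^{-j}\Psi_j^{s,r}\le2\psi^{s,r}$. The sequence $\Psi^{s,t}$ is the convolution of the nonnegative sequences $\Psi^{s,r}$ and $\Psi^{r,t}$. Hence
$$\psi^{s,t}\ge\psi^{s,r}\psi^{r,t}\ge\psi^{s,r}/2 .$$
Set $a_s=1/(4\psi^{s,t})$. Starting from $x^s=\pm a_se_1$, all coordinates stay in $[-1/2,1/2]$ until time $t$. The projection is then inactive, and both forms of OGD follow the linear recursion.

Suppose $A_s\le n/12$. For $j\ge n$,
$$\Psi_j^{s,t}\le\frac{(2A_s)^j}{j!}\le(e/6)^j<\frac12\le\psi^{s,t}.$$
So the maximum is attained at some $j\le n-1$. For the positive sign, player $i=j+1<N$ has $x_i^t=1/4$, while $0\le x_{i+1}^t\le1/4$. Player $i+1$ gains at least $1/32$ by moving to $1/2$. The negative sign is symmetric.

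*Creating the disturbance.* If $A_0\le n/12$, start at $a_0e_1$ and use no noise.

Otherwise start at $0$. The intervals $[A_s,A_{s-1})$, $1\le s\le t$, tile $[0,A_0)$ and have lengths $\alpha_{s-1}\le1$. Those that meet $[n/24+1,n/12]$ have total length at least one. One of them therefore satisfies
$$n/24\le A_s\le n/12,\qquad\alpha_{s-1}\ge1/t .$$
Since $A_s\ge8$, Chebyshev's inequality gives
$$\tfrac12\le\mathbf P(B_{s,t}\ge A_s/2)\le2^{1-A_s/2}\psi^{s,t}.$$
Thus $a_s\le2^{-n/48}$.

Let the only noise be that of player 1 in round $s-1$, equal to $\pm a_s/\alpha_{s-1}$ with equal probabilities. Its magnitude is at most $t2^{-n/48}\le\sigma$, and it produces $x^s=\pm a_se_1$. ∎

### B. Proof of Theorem 3

*Part 1.* We connect in series copies of the classical hard bilinear problem and use a resisting oracle (Nemirovski and Yudin 1983, Ouyang and Xu 2021).

Put $P=\lfloor N/2\rfloor$, $n=\lfloor1/(6\varepsilon)\rfloor$ and $Q=Pn$. All action sets are unit balls in dimension $(N+1)Q$. Let $f_1,\dots,f_Q$ be orthonormal vectors, to be chosen later. For $1\le a\le P$, write $f_{a,j}=f_{(a-1)n+j}$ for $1\le j\le n$, and $f_{a,0}=0$.

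Group the players into $P$ pairs with actions $(y_a,w_a)$, and define
$$A_ay=\sum_{j=1}^n\langle f_{a,j}-f_{a,j-1},y\rangle f_{a,j},\qquad b_1=\frac1{\sqrt n},\qquad b_{a+1}=\big[2\langle f_{a,n},y_a\rangle\big]_0^{1/\sqrt n}.$$
Let $H_a=\langle w_a,A_ay_a-b_af_{a,1}\rangle$. The player choosing $w_a$ receives $H_a-\frac\varepsilon2\|w_a\|^2$. The player choosing $y_a$ receives $-H_a-\frac\varepsilon2\|y_a\|^2$. A leftover player receives only the quadratic term.

Since $\|A_a\|\le2$, the constant $L=5$ is valid. The bilinear terms cancel within each pair in Lemma 1, which therefore applies with $\mu=\varepsilon/2$ and $C=2$.

At an $\varepsilon$-Nash equilibrium, neither member of pair $a$ can move $H_a$ in its favor by more than $3\varepsilon/2$. The maximizer can attain the value $\|A_ay_a-b_af_{a,1}\|$. The minimizer can attain $0$ by playing $b_a\sum_jf_{a,j}$. Hence $\|A_ay_a-b_af_{a,1}\|\le3\varepsilon$. Summing the $n$ coordinates of this vector gives
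$$|\langle f_{a,n},y_a\rangle-b_a|\le3\varepsilon\sqrt n\le\frac1{2\sqrt n}.$$
By induction, $b_a=1/\sqrt n$ for all $a$. In particular, $\langle f_Q,y_P\rangle>0$.

After seeing query $t$, choose $f_t$ orthogonal to $f_1,\dots,f_{t-1}$ and to all actions in the first $t$ queries. The dimension permits this. At a profile whose actions are orthogonal to $f_t,\dots,f_Q$, the gradients depend only on $f_1,\dots,f_t$. The answers are therefore consistent with the final game.

If the algorithm stops after fewer than $Q$ queries, choose the remaining vectors orthogonal to its output as well. Then $\langle f_Q,y_P\rangle=0$, so the output is not an $\varepsilon$-Nash equilibrium.

*Part 2.* We use the random masking device of Arjevani et al. (2023). Let $b\in\{\pm1\}^N$ be uniform and $\mathcal X_i=[-1,1]$. Define
$$\phi_1=1,\qquad\phi_i(x)=\Big[2\min_{j<i}b_jx_j\Big]_0^1,\qquad u_i(x)=-4\varepsilon\big(x_i-b_i\phi_i(x)\big)^2 .$$
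The Lipschitz constant is at most $24\varepsilon\le5$, and Lemma 1 gives modulus $4\varepsilon$. At an $\varepsilon$-Nash equilibrium, $|x_i-b_i\phi_i|\le1/2$ for all $i$. By induction, $b_ix_i\ge1/2$ for all $i$.

Put $\vartheta=(1+\sigma^2/(64\varepsilon^2))^{-1}$. At each query, draw a fresh Bernoulli variable $\chi$ with mean $\vartheta$, and return $8\varepsilon(\chi b_i\phi_i/\vartheta-x_i)$ to each player $i$. This feedback satisfies Assumption 1.

Whenever $\chi=1$, and also at the output, disclose $b_1,\dots,b_j$, where $j$ is the first index with $b_jx_j\le0$. If there is no such index, disclose all of $b$. This information determines the feedback, because $\phi_i=0$ for $i>j$. When $\chi=0$, the feedback does not depend on $b$.

The undisclosed signs remain independent and uniform. Each disclosure therefore extends the known prefix by at most $2$ in expectation. Success requires the final prefix to have length $N$. By Markov's inequality, an algorithm with $t$ queries succeeds with probability at most $(2\vartheta t+2)/N$. ∎

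### C. Proof of Theorem 4

We use the randomized version, due to Babichenko (2016), of the fixed-point lower bound of Hirsch et al. (1989).

**Fact 1.** *There are absolute constants $L_0,\varepsilon_0,c_0>0$ such that the following holds for all large $n$. For every randomized algorithm making at most $2^{c_0n}$ function evaluations, there is a map $F:[0,1]^n\to[0,1]^n$, $L_0$-Lipschitz in the maximum norm, for which the algorithm outputs a point $y$ with $\|F(y)-y\|_\infty\le\varepsilon_0$ with probability at most $1/4$.*

*The games.* Let $N=4n$. Define the $3$-Lipschitz map $f:[-1,1]\to[-1,1]$ by
$$f(s)=\begin{cases}-3s,&|s|\le1/3,\\ 3s-2\operatorname{sign}(s),&|s|>1/3.\end{cases}$$
Given $b\in\{\pm1\}^n$, define backwards
$$z_{2n}=b_n,\qquad z_{n+j}=\frac{z_{n+j+1}+2b_j}{3}\quad(1\le j<n),\qquad z_k=-\frac{z_{k+1}}3\quad(1\le k\le n).$$
Then $f(z_k)=z_{k+1}$, $b_jz_{n+j}\ge1/3$ and $|z_1|\le3^{-n}$. The tiny number $z_1$ thus encodes all of $b$. Put
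$$\phi(x)=\Big[3\min_jb_jx_{n+j}\Big]_0^1 ,$$
so that $\phi(z)=1$.

The players, in order, choose $x_1,\dots,x_{2n}\in[-1,1]$, then $w_1,\dots,w_n\in[0,1]$, then $y_1,\dots,y_n\in[0,1]$. Each receives $-\frac12(\text{action}-\text{target})^2$, with the following targets.

| Action | Target |
|---|---|
| $x_1$ | $z_1$ |
| $x_k$, $k\ge2$ | $f(x_{k-1})$ |
| $w_j$ | $(1-\phi(x))F_j(y)$ |
| $y_j$ | $w_j$ |

Every target is a feasible action, and $L_1=L_0+4$ is a valid Lipschitz constant.

The gradient vanishes at the profile $(z,0,0)$. Each target differs from its value at that profile by at most three times the largest deviation of an earlier player. For $w_j$, this follows from $0\le F_j\le1$ and $1-\phi(x)\le3\|x-z\|_\infty$. Apply Lemma 1 with second profile $(z,0,0)$, $\mu=1/2$ and $C=3$. It shows that the game is $\lambda$-stable with $\lambda_i=49^{-i}$.

*Part 1.* With exact gradients and unit steps, each player moves to its target. Thus $x=z$ after $2n$ rounds, $w=0$ one round later, and $y=0$ one round after that.

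*Part 2.* Define the *null game* by replacing $z_1$ and $\phi$ with $0$. It does not depend on $b$, and each query to it can be simulated with one evaluation of $F$.

Consider an algorithm making $t\le2^{\min(c_0,1/2)n}$ queries. By Fact 1, choose $F$ so that, in the null game, the output satisfies $\|F(y)-y\|_\infty\le\varepsilon_0$ with probability at most $1/4$.

Now draw $b$ uniformly. The null run is independent of $b$, so each of its queries, and its output, has $\phi>0$ with probability at most $2^{-n}$. At a query with $\phi=0$, the true and null feedback laws differ only by a shift of one Gaussian by $z_1$. Their total variation distance is at most $3^{-n}$. The two runs can therefore be coupled so that they coincide and have $\phi=0$ throughout, except with probability at most $(2t+1)2^{-n}$.

Set $\varepsilon_1=\varepsilon_0^2/8$. At an $\varepsilon_1$-Nash equilibrium with $\phi=0$, we have $|y_j-w_j|\le\varepsilon_0/2$ and $|w_j-F_j(y)|\le\varepsilon_0/2$ for all $j$. Hence $\|F(y)-y\|_\infty\le\varepsilon_0$.

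Averaged over $b$, the probability of success is thus at most $1/4+(2t+1)2^{-n}$. This is below $1/2$ for large $n$, so the same bound holds for some $b$. The theorem follows with $c_1=\min(c_0,1/2)/4$. ∎
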